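# From Options to Classes: Sharp Rates for Entmax-Gated Choice Models in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLANCE model of Yang, Kuang and Li (2026) describes events on $M$ time–location options by a mixture of sparse "consider–then–choose" rules. Its approximation guarantee asks for $O(1/\epsilon)$ latent classes in squared Euclidean error, whatever $M$ is. We determine how far this guarantee extends. We assume the model's norm bounds, a ReLU or tanh gate with unrestricted projection rank, a fixed embedding dimension $d\ge2$, and large $M$. Put $\gamma=(d-1)/(d+1)$ and fix $\eta>0$.

In either direction of Kullback–Leibler divergence, the worst-case number of classes is $\Theta(M^\gamma/\epsilon)$ for $M^{-\gamma+\eta}\le\epsilon\le c$, where $c$ is a small constant. The minimax excess log-loss from $N$ events is $\Theta(\sqrt{M^\gamma\log M/N})$ for $4M^\gamma\log M\le N\le M^{3\gamma-\eta}$. The original Euclidean rate is optimal for $M^{-1/3}\le\epsilon\le c$, even when $d=2$. We also find the exponent for every cap $\alpha\le1+a\le2$ on the entmax parameter. It has a phase transition when the cap equals $3/2$.

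## 1 INTRODUCTION

Crime reports and bicycle rentals are records of decisions about where and when to act. Yang, Kuang and Li (2026) model such records with GLANCE. Each latent class shortlists a few of the $M$ options through an entmax gate and then chooses among them by utility. The appeal of the model is that an analyst can inspect a small number of classes.

Their Theorem 1 supports this use: $O(1/\epsilon)$ classes approximate any population within squared Euclidean error $\epsilon$. However, Euclidean error is forgiving on a large option set. Uniform distributions on two disjoint halves of the options are at squared distance only $4/M$. The model is trained by likelihood and evaluated by Kullback–Leibler (KL) divergence, so we need to know how many classes those losses require. The authors also suggest that low-dimensional embeddings soften the dependence on $M$ in their $\tilde O(M/\sqrt N)$ generalization bound.

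We show that one quantity, the **effective number of options**, answers both questions. Two observations determine it. *(i)* A gate can favor an option only if a hyperplane separates its embedding from most other embeddings, and few points in low dimension can each be separated in this way. *(ii)* The margin that entmax needs shrinks as the shortlist grows. The balance between these effects gives a fractional power $M^\gamma$.

We make three contributions, all for fixed dimension, bounded norms and large $M$. *(i)* We compute $\gamma$ as a function of the dimension and the permitted sparsity. *(ii)* We prove that the number of classes needed in KL divergence has order $M^\gamma/\epsilon$, and that $1/\epsilon$ is optimal in Euclidean error, over polynomial ranges of $\epsilon$. *(iii)* We determine the minimax excess log-loss over a polynomial range of sample sizes. Under the original cap $\alpha\le2$, all bounds match up to constant factors. For caps at or below $3/2$, a gap of at most $\log^2M$ remains.

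## 2 RELATED WORK

**Finite Mixture Approximation.** The Euclidean rate comes from Maurey's sampling argument (Barron, 1993). Li and Barron (1999) prove an $O(1/H)$ bound in KL divergence for $H$ components. Their constant involves a second-moment ratio, which also underlies our Lemma 3, and a bound on density ratios, which sparse gates violate. Ma, Wu and Yang (2024) find the optimal number of components for one-dimensional Gaussian mixtures. Proving lower bounds by comparing metric entropies is classical (Makovoz, 1996), and Tsybakov (2003) uses packings by sparse mixtures for convex aggregation.

**Choice Models.** Wang, Gao and Li (2024) give approximation and generalization guarantees for mixed logit. Chang, Narita and Saito (2022) bound the number of components by a dimension count. Chierichetti, Kumar and Tomkins (2021) compress general random utility models to near-linearly many rankings. Bing et al. (2024) estimate finite softmax mixtures on many options. Li, Zhang and Bing (2026) obtain nearly parametric rates for bounded binary logit mixtures in fixed dimension.

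**Convex Geometry.** Our Lemma 1 is the projection argument of Dudley (1974) and Bronshtein and Ivanov (1975). The exponent $(d-1)/(d+1)$ is familiar from the bound of Andrews (1963) on vertices of lattice polytopes. Our overlap estimate for lines follows the tube computation of Córdoba (1977).

**Our Position.** The general sampling arguments, suitably smoothed, give KL bounds linear in $M$. We know of no earlier sublinear bound for entmax mixtures, and of no matching lower bound. The new steps are a geometric bound on what the gate can select and a construction attaining it within the model's norm constraints.

## 3 BACKGROUND

### 3.1 The Consider–Then–Choose Model

A context is a matrix $X\in\mathbb R^{M\times d}$ with rows $x_m^\top$. A class is a triple $\theta=(W,\beta,\alpha)$. Its scores, gate and choice probabilities are

$$z_m=\sum_{j=1}^M\sigma(x_m^\top Wx_j),\qquad g_m=[(\alpha-1)z_m-\tau]_+^{1/(\alpha-1)},\qquad f_m(X;\theta)=\frac{g_me^{\beta^\top x_m}}{\sum_jg_je^{\beta^\top x_j}},$$

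where $\tau$ makes $\sum_mg_m=1$. The matrix $W$ is the product $W_qW_k^\top$ of the original model, with no rank restriction.

A population is a distribution $\mu$ on classes. Its choice probabilities are $q(X)=\int f(X;\theta)\,d\mu(\theta)$. An $H$-class mixture is a population with at most $H$ atoms. As in the original approximation theorem, the context is given and may vary between events.

**Assumptions.** The activation $\sigma$ is ReLU or tanh. Fix $d\ge2$, positive constants $C_X,C_W,C_U$, and $0<\delta\le a\le1$. True and approximating classes both belong to

$$\Theta=\{\|W\|_F\le C_W,\ \ \|\beta\|_2\le C_U,\ \ 1+\delta\le\alpha\le1+a\}.$$

We consider two sets of contexts:

- **Frobenius contexts** satisfy $\|X\|_F\le C_X$.
- **Balanced contexts** satisfy the stronger condition $\|x_m\|_2\le C_X/\sqrt M$ for every $m$.

Frobenius contexts with $a=1$ are the setting of Yang, Kuang and Li (2026).

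### 3.2 Measuring Approximation and Generalization

For a loss $D$, let $H^*_D(\epsilon)$ be the least $H$ such that, for every context distribution $\nu$ and population $q$, some $H$-class mixture $\hat q$ satisfies

$$\mathbb E_{X\sim\nu}\,D(q(X),\hat q(X))\le\epsilon .$$

For generalization, we observe $N$ independent events. Each consists of a context $X\sim\nu$ and an option drawn from $q(X)$. The minimax excess log-loss is

$$\mathcal R^*(N)=\inf_{\hat q}\ \sup_{\nu,\mu}\ \mathbb E\,\mathbb E_{X\sim\nu}\,\mathrm{KL}(q(X)\|\hat q(X)),$$

where the infimum is over all estimators.

Throughout, $\eta>0$ is fixed and $M$ is sufficiently large. The positive constants $c,C$ and the threshold on $M$ may depend on $d,a,C_X,C_W,C_U,\eta$. They do not depend on $\delta$.

## 4 THE EFFECTIVE NUMBER OF OPTIONS

Define

$$\bar f_m(X)=\sup_{\theta\in\Theta}f_m(X;\theta),\qquad S(X)=\sum_{m=1}^M\bar f_m(X).$$

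This is the sum of Shtarkov (1987). It lies between $1$ and $M$, and it bounds the number of classes with pairwise disjoint consideration sets. Put

$$k=d-1,\qquad \gamma=\frac{\kappa k}{\kappa k+2},\qquad \kappa=\begin{cases}\max\{a,1/2\}&\text{for Frobenius contexts,}\\ a&\text{for balanced contexts.}\end{cases}$$

The table lists the cases and defines a factor $\ell$.

| Contexts | Cap $\alpha\le1+a$ | $\gamma$ | $\ell$ |
|---|---|---|---|
| Frobenius | $a=1$ (original setting) | $(d-1)/(d+1)$ | $1$ |
| Frobenius | $1/2<a<1$ | $ak/(ak+2)$ | $1$ |
| Frobenius | $0<a\le1/2$ | $(d-1)/(d+3)$ | $\log^2M$ |
| Balanced | $0<a\le1$ | $ak/(ak+2)$ | $1$ |

**Theorem 1** (Effective Number of Options). *Under the assumptions of Section 3,*

$$cM^\gamma\le\sup_XS(X)\le C\ell M^\gamma .$$

The proof is in Appendices A.1 and A.3. For intuition, place $n$ sites on a paraboloid and give each site about $M/n$ identical options. A linear score can favor one site by a margin of order $n^{-2/k}$. Entmax discards the other sites once this margin reaches order $(n/M)^a$, which permits $n\asymp M^{ak/(ak+2)}$.

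Alternatively, spend a constant share of the Frobenius budget on $n$ single options. The remaining options amplify the scores through the row sum, and the margin becomes $\sqrt{M/n}\,n^{-2/k}$. A constant margin then permits $n\asymp M^{k/(k+4)}$. The two designs tie at $a=1/2$.

For balanced contexts, the growth in $M$ is caused by sparsity. The scores are then bounded by $C_WC_X^2$, so a softmax gate would give $S(X)\le C$.

## 5 THEORETICAL ANALYSIS

### 5.1 Approximation Error

**Theorem 2** (Number of Classes). *Under the assumptions of Section 3, let $D(q,\hat q)$ be any of $\mathrm{KL}(q\|\hat q)$, $\mathrm{KL}(\hat q\|q)$ and $\|q-\hat q\|_1^2$. Then*

$$H_D^*(\epsilon)\le\frac{C\ell M^\gamma}{\epsilon}\quad(0<\epsilon\le1),\qquad\qquad H_D^*(\epsilon)\ge\frac{cM^\gamma}{\epsilon}\quad(M^{-\gamma+\eta}\le\epsilon\le c).$$

The first loss corresponds to the training objective of GLANCE, and the second to its evaluation metric. In the original setting, even two-dimensional embeddings can require order $M^{1/3}$ classes for a small constant error. The hard populations have $\beta=0$, so this cost comes from attention alone.

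**Theorem 3** (Optimality of the Euclidean Rate). *Under the assumptions of Section 3, with Frobenius contexts and $D(q,\hat q)=\|q-\hat q\|_2^2$,*

$$H_D^*(\epsilon)\ge c/\epsilon\qquad(M^{-1/3}\le\epsilon\le c).$$

Thus no bound that is uniform in $M$ improves the original $O(1/\epsilon)$ by more than a constant, in any fixed dimension $d\ge2$. Both lower bounds use a uniform distribution on at most $M$ contexts. They therefore apply to the finite average over events in the original theorem.

### 5.2 Generalization Error

Theorem 2 of Yang, Kuang and Li (2026) concerns the gap between population and training log-loss. Its proof treats choice probabilities as bounded away from zero, which entmax does not ensure.

For example, take two classes with disjoint consideration sets, as in Appendix A.3, and give them weights $1-N^{-2}$ and $N^{-2}$. With probability at least $1-1/N$, every observed event comes from the first class. That class then has finite training loss and infinite population loss. For this reason we study excess loss.

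**Theorem 4** (Minimax Log-Loss). *Under the assumptions of Section 3, if $4M^\gamma\log M\le N\le M^{3\gamma-\eta}$, then*

$$c\sqrt{\frac{M^\gamma\log M}{N}}\le\mathcal R^*(N)\le C\ell\sqrt{\frac{M^\gamma\log M}{N}} .$$

*The upper bound is attained by an estimator whose output is a finite GLANCE mixture.*

**Summary.** In the original setting and the stated ranges, the attainable excess loss has order $M^{\gamma/2}\sqrt{\log M/N}$, well below $M/\sqrt N$. The number of classes needed for KL accuracy nevertheless grows polynomially in $M$.

## 6 CONCLUSION

A bounded sparse gate with $d$-dimensional embeddings has, in the worst case, about $M^\gamma$ effective options. Over the ranges studied here, this number governs both how many classes describe a population and how many events are needed to learn it.

## A Proofs

Appendices A.1 and A.2 prove the upper bounds. Appendix A.3 builds the hard instance, and Appendix A.4 derives the lower bounds of Theorems 2–4.

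Write $B=C_XC_W$ and $p_0=M^{\gamma-1}$, and let $|\cdot|$ denote the Euclidean norm of a vector. With $\mathrm{ReLU}'(0)=0$, both activations satisfy $|\sigma'|\le1$ and

$$\sigma(e')\ge\sigma(e)+\sigma'(e)(e'-e)-\tfrac12(e'-e)^2\qquad(e,e'\in\mathbb R),\tag{1}$$

$$|\sigma(e)-e|\le e^2\qquad(e\ge0).\tag{2}$$

### A.1 Upper Bound in Theorem 1

**Lemma 1.** *Let $y_1,\dots,y_n$ lie in the unit ball of $\mathbb R^d$, with $n\ge2$. Suppose there are unit vectors $w_i$ such that $w_i^\top(y_i-y_j)\ge h>0$ whenever $j\ne i$. Then $n\le Ch^{-k/2}$.*

*Proof.* Choose $\lambda_i\ge1$ so that $\hat y_i=y_i+\lambda_iw_i$ has norm $2$. For $i\ne j$,

$$(\hat y_i-\hat y_j)^\top(y_i-y_j)\ge|y_i-y_j|^2+2h\ge\sqrt{8h}\,|y_i-y_j|.$$

Hence the $\hat y_i$ are $\sqrt{8h}$-separated on a $k$-dimensional sphere of radius $2$. Since $h\le2$, comparing areas proves the claim. □

Put $\bar g_m=\sup_\theta g_m(X;\theta)$ and $J_p=\{m:\bar g_m>p\}$ for $0<p<1$.

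**Lemma 2.** *Let $J\subseteq J_p$, and suppose $|x_m|\le\rho$ on $J$, where $0<8B^2\rho^2\le p$. Then*

$$p|J|\le C+C\big(\sqrt M\rho\,p^{-a}\big)^{k/2}.$$

*Proof.* For each $m\in J$, choose a class with $g_m>p$. Call $j$ a rival of $m$ if $z_j\ge z_m-p^a/2$ under that class. Writing $a'=\alpha-1\le a$, every rival satisfies

$$g_j^{a'}\ge g_m^{a'}-a'p^a/2\ge p^{a'}(1-a'/2).$$

Bernoulli's inequality gives $g_j\ge p/2$. So $m$ has at most $2/p$ rivals, counting itself.

Join two elements of $J$ if either is a rival of the other. The average degree is at most $4/p-2$. By Turán's theorem there is an independent set $I$ with $|I|\ge p|J|/4$.

For $m\in I$, use its chosen class to define

$$w_m=\sum_l\sigma'(x_m^\top Wx_l)\,Wx_l,\qquad |w_m|\le B\sqrt M .$$

For any other $j\in I$, summing (1) over $l$ gives

$$-p^a/2>z_j-z_m\ge w_m^\top(x_j-x_m)-2B^2\rho^2 .$$

Since $2B^2\rho^2\le p/4\le p^a/4$, we obtain $w_m^\top(x_m-x_j)\ge p^a/4$. If $|I|\ge2$, apply Lemma 1 to the points $x_m/\rho$ with $h=p^a/(4B\sqrt M\rho)$. Otherwise $p|J|\le4$. □

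**Step 1: Level sets.** We claim that

$$p|J_p|\le CM^\gamma(p_0/p)^\omega\qquad(p_0\le p<1),\tag{3}$$

where $\omega=ak/2$ for balanced contexts and $\omega=(2\kappa-1)k/(k+4)$ for Frobenius contexts.

For balanced contexts, Lemma 2 applies with $J=J_p$ and $\rho=C_X/\sqrt M$, because $Mp_0\to\infty$. It gives $p|J_p|\le Cp^{-ak/2}$. This is (3), since $p_0^{-ak/2}=M^\gamma$.

For Frobenius contexts, put $T=p|J_p|$ and assume $T>0$. At least half the elements of $J_p$ have $|x_m|^2\le2C_X^2p/T$. If $T\ge16B^2C_X^2$, Lemma 2 applies to these elements and gives

$$T\le C+C(Mp^{1-2a}/T)^{k/4}.$$

Since $Mp^{1-2a}\ge Mp\ge1$, for either range of $T$ we conclude that

$$T\le C(Mp^{1-2a})^{k/(k+4)}\le C(Mp^{1-2\kappa})^{k/(k+4)}.$$

The identity $(Mp_0^{1-2\kappa})^{k/(k+4)}=M^\gamma$ now gives (3).

**Step 2: Integration.** Let $\psi(x)=x(1+\log_+(x/p_0))$. Using $|J_p|\le M$ below $p_0$ and (3) above it,

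$$\sum_m\psi(\bar g_m)=\int_0^1|J_p|\,\psi'(p)\,dp\le M^\gamma+CM^\gamma\int_{p_0}^1\Big(\frac{p_0}p\Big)^{\omega}\Big(2+\log\frac p{p_0}\Big)\frac{dp}p .$$

The last integral is $O(1)$ if $\omega>0$ and $O(\log^2M)$ if $\omega=0$. Also $\bar f_m\le e^{2C_UC_X}\bar g_m$, which implies $\psi(\bar f_m)\le C\psi(\bar g_m)$. Therefore

$$S(X)\le\sum_m\psi(\bar f_m)\le C\ell M^\gamma.\tag{4}$$

□

### A.2 Upper Bounds in Theorems 2 and 4

**Lemma 3** (Sampling). *Draw $\theta_1,\dots,\theta_H$ independently from $\mu$, where $H\ge2M^\gamma$. Put*

$$Y=\frac1H\sum_hf(X;\theta_h),\qquad \pi_0=\frac{M^\gamma}H,\qquad \tilde Y=(1-\pi_0)Y+\frac{\pi_0}M\mathbf 1 .$$

*For every context, both $\mathbb E\,\mathrm{KL}(Y\|q)$ and $\mathbb E\,\mathrm{KL}(q\|\tilde Y)$ are at most $C\ell M^\gamma/H$.*

*Proof.* We have $\operatorname{Var}Y_m\le\bar f_mq_m/H$, and $Y_m=0$ almost surely when $q_m=0$. Thus

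$$\mathbb E\,\mathrm{KL}(Y\|q)\le\mathbb E\chi^2(Y\|q)\le S(X)/H,$$

and (4) gives the first claim.

For the second, write $\mathrm{KL}(q\|\tilde Y)=\sum_mD_m$ with

$$D_m=q_m\log(q_m/\tilde Y_m)-q_m+\tilde Y_m .$$

If $q_m=0$, then $D_m=\pi_0/M$. Otherwise put $\lambda=Hq_m/\bar f_m$.

On the event $Y_m\ge q_m/2$, we have $\tilde Y_m\ge\max\{q_m/4,\pi_0/M\}$. Hence

$$D_m\le\frac{(q_m-\tilde Y_m)^2}{\tilde Y_m}\le\frac{8(q_m-(1-\pi_0)Y_m)^2}{q_m}+\frac{2\pi_0}M .$$

The right side has expectation at most $8\bar f_m/H+8\pi_0^2q_m+2\pi_0/M$.

The event $Y_m<q_m/2$ has probability at most $e^{-\lambda/8}$ by Chernoff's inequality. On this event, since $\pi_0/M=p_0/H$,

$$D_m\le\frac{\lambda\bar f_m}H\log_+\frac{\lambda\bar f_m}{p_0}+\frac{\pi_0}M .$$

The function $\lambda(1+\log_+\lambda)e^{-\lambda/8}$ is bounded. Therefore

$$\mathbb ED_m\le C\psi(\bar f_m)/H+8\pi_0^2q_m+3\pi_0/M.$$

Sum over $m$ and apply (4). □

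**Upper bound in Theorem 2.** The class $W=0$, $\beta=0$ chooses uniformly, so $\tilde Y$ is an $(H+1)$-class mixture. Average Lemma 3 over $\nu$ and fix a realization that is no worse than the mean. Taking $H=\lceil C\ell M^\gamma/\epsilon\rceil$ proves both KL bounds. Pinsker's inequality gives the $\ell_1$ bound. □

**Lemma 4** (Nets). *For $0<\zeta<1$, the classes have a $\zeta$-net of log-size at most $C\log(M/\zeta)$ in the distance $\sup_X\|f-f'\|_1$. The $H$-class mixtures have a $\zeta$-net of log-size at most $CH\log(M/\zeta)$.*

*Proof.* The gate maximizes $g^\top z-\Omega_\alpha(g)$ over the simplex (Peters et al., 2019), where

$$\Omega_\alpha(g)=\sum_m\frac{g_m^\alpha-g_m}{\alpha(\alpha-1)}=\frac1\alpha\sum_m\int_0^1g_m^{1+s(\alpha-1)}\log g_m\,ds .$$

The first expression is $1$-strongly convex, because $g_m^{\alpha-2}\ge1$. The second shows that $|\partial_\alpha\Omega_\alpha|\le M$. Adding the strong concavity inequalities at two maximizers gives

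$$\|g-g'\|_2^2\le2\|z-z'\|_\infty+2M|\alpha-\alpha'|.$$

Moreover, $\|z-z'\|_\infty\le C_X^2\sqrt M\|W-W'\|_F$. Since the utilities are bounded,

$$\|f-f'\|_1\le C\big(\|g-g'\|_1+|\beta-\beta'|\big)\le CM|\theta-\theta'|^{1/2}.$$

A Euclidean net of the bounded set $\Theta\subset\mathbb R^{d^2+d+1}$ proves the first claim. For the second, cover each class and the weight vector to $\ell_1$ accuracy $\zeta/2$. □

**Upper bound in Theorem 4.** Take $H=\lceil\sqrt{NM^\gamma/\log M}\rceil\ge2M^\gamma$ and $\zeta=1/(MH^2)$. Let $\mathcal C$ consist of all mixtures of the form $\tilde Y$ whose $H$ classes belong to the $\zeta$-net. Then $\log|\mathcal C|\le CH\log M$.

Every probability in such a smoothed mixture is at least $1/(MH)$. Rounding its classes to the net therefore changes each log-probability by at most $1/H$. By Lemma 3, some member of $\mathcal C$ has average KL error at most $C\ell M^\gamma/H$.

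We use the progressive mixture estimator (Yang and Barron, 1999). Put a uniform prior on $\mathcal C$, and let $\hat q$ be the average of the posterior predictive rules after $0,1,\dots,N$ events. This is a finite GLANCE mixture.

On $N+1$ events, the cumulative log-loss of the predictive rules exceeds that of any member of $\mathcal C$ by at most $\log|\mathcal C|$. Taking expectations and using convexity of KL, the risk of $\hat q$ is at most

$$\frac{C\ell M^\gamma}H+\frac{CH\log M}{N+1}\le C\ell\sqrt{\frac{M^\gamma\log M}N}.$$

□

### A.3 The Hard Instance

We build classes whose consideration sets move along lines as the context changes.

**Step 1: Scales.** Let $L,r$ be positive integers. Put

$$n=L^k,\qquad \Lambda=\{-2L,\dots,2L\}^k,\qquad s=r|\Lambda|.$$

We call the elements of $\Lambda$ sites. We require

$$s\le\frac M{16d},\qquad L^{k+4}r^{1-2a}\le c_0M,\tag{5}$$

where the small constant $c_0\le1$ is fixed in Step 4. For large $M$, two choices satisfy (5):

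- **Choice I:** $r=1$ and $L=\lfloor(c_0M)^{1/(k+4)}\rfloor$.
- **Choice II:** $L=\lfloor c'M^{a/(ak+2)}\rfloor$ and $r=\lfloor M/(16d|\Lambda|)\rfloor$, with $c'\le1$ small.

Indeed, Choice II has $r\asymp M/L^k$, so $L^{k+4}r^{1-2a}\le CM^{1-2a}L^{4+2ak}\le c_0M$ for small $c'$. It also has $s\ge M/(32d)$.

Unless stated otherwise, use Choice II when $\kappa=a$ and Choice I when $\kappa>a$. Then $cM^\gamma\le n\le M^\gamma$.

**Step 2: Contexts.** Set

$$R=8kL,\qquad c_X=\frac{C_X}{4\sqrt d},\qquad \rho=\frac{c_X}{2\sqrt s},\qquad \rho_\circ=\frac{c_X}{2\sqrt{dM}} .$$

Let $t$ be uniform on $\{1/L,2/L,\dots,1\}^k$. For each site $u$, the context $X(t)$ has $r$ rows equal to

$$\rho\Big(1-\frac{|u|^2}{2R^2},\ \frac uR\Big).$$

Its other $M-s$ rows, called background rows, equal $\rho_\circ(1,t)$.

Since $|u|/R\le1/4$, site rows have squared norm at most $2\rho^2$. Background rows have squared norm at most $c_X^2/(4M)$. Hence $\|X(t)\|_F\le C_X$. Under Choice II, $2\rho^2\le C_X^2/M$, so the contexts are balanced.

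By the symmetry of $\Lambda$, we have $\sum_jx_j=(\Gamma,\Gamma_1t)$, where

$$\Gamma_1=(M-s)\rho_\circ\ge\frac{c_X\sqrt M}{4\sqrt d},\qquad \Gamma_1\le\Gamma\le\Gamma_1+s\rho\le2\Gamma_1 .$$

Neither $\Gamma$ nor $\Gamma_1$ depends on $t$.

**Step 3: Classes.** For an intercept $b\in[0,L]^k$ and a slope $v\in[0,L]^k$, define a class $\theta$ by $\beta=0$, $\alpha=1+a$, and

$$W=\frac{C_W}2\begin{pmatrix}1&0\\ b/R&\dfrac{\Gamma}{\Gamma_1R}\operatorname{diag}(v)\end{pmatrix}.$$

Then $\|W\|_F^2\le(C_W^2/4)(1+5kL^2/R^2)\le C_W^2$. Define

$$y_\theta(t)=b+\operatorname{diag}(v)\,t\in[0,2L]^k,$$

so that $W\sum_jx_j=(C_W\Gamma/2)\,(1,\,y_\theta(t)/R)$.

**Step 4: Consideration sets.** We claim that *in context $X(t)$, this class considers only copies of sites $u$ with $\|u-y_\theta(t)\|_\infty<k$.*

Each row is a positive multiple of a vector $(1,e)$ with $\|e\|_\infty\le1$. For two such vectors,

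$$(1,e)^\top W(1,e')\ge\frac{C_W}2\Big(1-\frac{3kL}R\Big)>0 .$$

So (2) applies to every interaction. The score $z_m$ therefore differs from $z_m^0=x_m^\top W\sum_jx_j$ by at most $B^2|x_m|^2\le C/s\le Cr^{-a}$.

Write $y=y_\theta(t)$ and $A=C_W\Gamma\rho/2$. At a site $u$,

$$z_u^0=A\Big(1+\frac{|y|^2-|u-y|^2}{2R^2}\Big).$$

Background rows have $z^0\le A/2$, because $\rho_\circ/\rho\le1/(4d)$ and $t^\top y/R\le1/4$.

A nearest site $u^*$ satisfies $|u^*-y|^2\le k/4$. Its linear score thus exceeds that of every row excluded by the claim by at least

$$\frac A{4R^2}\ge c\sqrt{\frac M{rL^{k+4}}}\ge\frac{c}{\sqrt{c_0}}\,r^{-a}.$$

The constants $c,C$ in this step do not depend on $c_0$. Choose $c_0$ so small that the gap in the true scores is at least $r^{-a}/a$.

The $r$ copies of $u^*$ have equal gates, each at most $1/r$. Hence $az_{u^*}-\tau\le r^{-a}$. Every excluded row has $az_m-\tau\le0$, which proves the claim.

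Now take $v=0$ and $b\in(2k\mathbb Z\cap[0,L])^k$. This gives at least $(L/2k)^k$ classes with disjoint consideration sets, and proves the lower bound in Theorem 1.

**Step 5: A nearly orthogonal dictionary.** Fix $0<\xi<1$ and put $G=\lceil L^{\xi/2}\rceil$. From now on constants may also depend on $\xi$. Let $\mathcal D$ contain the classes with

$$b\in(2k\mathbb Z\cap[0,L])^k,\qquad v\in(G\mathbb Z\cap[0,L])^k .$$

Then $|\mathcal D|\asymp n^{2-\xi/2}$.

Let $F_\theta(t,u)$ be the total probability that class $\theta$ gives to site $u$ in context $X(t)$. Let $\bar F$ be the average of $F_\theta$ over $\mathcal D$. For functions of $(t,u)$, use

$$\langle F,F'\rangle=\mathbb E_t\sum_uFF',\qquad \|F\|_p^p=\mathbb E_t\sum_u|F|^p .$$

Every class in $\mathcal D$ is uniform on the copies of a site. So $\ell_1$ distances and KL divergences between their mixtures are the same on sites as on options. If $r=1$, this also holds for $\ell_2$ distances.

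With $c_1=(2k)^{-k}$, we have

$$\|F_\theta\|_2^2\ge c_1,\qquad \bar F(t,u)\le C/n,\tag{6}$$

$$\langle F_\theta,F_{\theta'}\rangle\le\frac{5k}G\quad(\theta'\ne\theta),\qquad \sum_{\theta'\in\mathcal D}\langle F_\theta,F_{\theta'}\rangle^2\le2.\tag{7}$$

To prove (6), note that each consideration set contains at most $(2k)^k$ sites. Also, for given $t,u,v$, at most one intercept allows $u$ to be considered.

To prove (7), Step 4 gives $\langle F_\theta,F_{\theta'}\rangle\le\prod_{i=1}^ko_i$, where

$$o_i=\Pr\nolimits_t\big[\,|b_i-b_i'+(v_i-v_i')t_i|<2k\,\big].$$

If $v_i=v_i'$, then $o_i=\mathbf 1\{b_i=b_i'\}$. If $|v_i-v_i'|=jG>0$, then

$$o_i\le\frac{4k}{jG}+\frac1L\le\frac{5k}{jG}.$$

This proves the first part of (7).

In the second case, $o_i=0$ unless $|b_i-b_i'|<jG+2k$, which leaves at most $4jG$ values of $b_i'$. Hence

$$\sum_{b_i',v_i'}o_i^2\le1+\sum_{j=1}^L8jG\Big(\frac{5k}{jG}\Big)^2=1+O\Big(\frac{\log L}G\Big).$$

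The product over the $k$ coordinates is at most $2$ for large $M$. This proves the second part.

### A.4 Lower Bounds in Theorems 2–4

**Lemma 5** (Packing). *Under either choice of scales, for every integer $1\le K\le n^{2-\xi}$ there is a family $\mathcal Q$ of $K$-class mixtures such that*

$$\log|\mathcal Q|\ge cK\log M,\qquad \|Q-Q'\|_2^2\ge c/K\quad\text{for distinct }Q,Q'\in\mathcal Q.$$

*If $K\ge n$, then also*

$$\|Q-Q'\|_1^2\ge cn/K,\qquad \mathbb E_t\,\mathrm{KL}(Q\|\bar F)\le Cn/K .$$

*Proof.* Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $\mathcal D$. Put

$$Q=\frac1K\sum_hF_{\theta_h},\qquad O_\theta=\sum_h\langle F_\theta,F_{\theta_h}\rangle\,\mathbf 1\{\theta_h\ne\theta\}.$$

Call the tuple *good* if the following three conditions hold:

1. $|O_\theta-\mathbb EO_\theta|\le c_1/4$ for every $\theta\in\mathcal D$.
2. $\mathbb E_t\chi^2(Q\|\bar F)\le8|\Lambda|/K$.
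3. $\|Q-\bar F\|_4^4\le8\,\mathbb E\|Q-\bar F\|_4^4$.

**Most tuples are good.** By (7), the summands of $O_\theta$ lie in $[0,5k/G]$. Their total variance is at most $2K/|\mathcal D|\le Cn^{-\xi/2}\le C/G$. Bernstein's inequality and a union bound show that condition 1 fails with probability at most $2|\mathcal D|e^{-cG}=o(1)$.

Since $\operatorname{Var}Q(t,u)\le\bar F(t,u)/K$, the left side of condition 2 has mean at most $|\Lambda|/K$. By Markov's inequality, conditions 2 and 3 each fail with probability at most $1/8$. So at least half of all tuples are good.

**Different good tuples are separated.** For two good tuples, let $\Delta_\theta$ be the difference between their multiplicities of $\theta$. These differences are integers. By (6) and condition 1,

$$K^2\|Q-Q'\|_2^2=\sum_\theta\Delta_\theta\big(\Delta_\theta\|F_\theta\|_2^2+O_\theta-O'_\theta\big)\ge\frac{c_1}2\sum_\theta|\Delta_\theta|.\tag{8}$$

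If $\sum_\theta|\Delta_\theta|<K$, then more than half the entries of the second tuple occur in the first. For a fixed first tuple, this holds for a fraction at most $2^K(K/|\mathcal D|)^{K/2}$ of all tuples.

A maximal family of good tuples with pairwise $\sum_\theta|\Delta_\theta|\ge K$ therefore has size at least

$$\frac12\Big(\frac{|\mathcal D|}{4K}\Big)^{K/2}\ge M^{cK}.$$

Let $\mathcal Q$ be the corresponding mixtures. Inequality (8) gives their $\ell_2$ separation. Condition 2 gives the KL bound, since $|\Lambda|\le5^kn$.

**Separation in $\ell_1$.** A sum of $K$ independent $[0,1]$-valued variables with common mean $x$ has fourth central moment at most $Kx+3K^2x^2$. If $K\ge n$, then (6) and condition 3 give $\|Q-Q'\|_4^4\le C/(nK^2)$. By Hölder's inequality,

$$\|Q-Q'\|_1^2\ge\frac{\|Q-Q'\|_2^6}{\|Q-Q'\|_4^4}\ge\frac{cn}K .$$

□

**Lower bound in Theorem 2.** Take $\xi=\min\{\eta,1\}/4$ and $K=\lfloor c_2n/\epsilon\rfloor$. Choose the constant $c_2$ small enough that the $\ell_1$ separation in Lemma 5 is at least $6\sqrt\epsilon$. In the stated range of $\epsilon$, we have $n\le K\le n^{2-\xi}$.

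Suppose every member of $\mathcal Q$ has an $H$-class approximation with average loss at most $\epsilon$. For each of the three losses, Pinsker's and Jensen's inequalities bound the average $\ell_1$ error by $\sqrt{2\epsilon}$.

Each member is then at distance less than $3\sqrt\epsilon$ from the $\sqrt\epsilon$-net of Lemma 4. Distinct members need distinct net points. Since $\epsilon\ge1/M$,

$$cK\log M\le\log|\mathcal Q|\le CH\log M .$$

Thus $H\ge cK\ge cM^\gamma/\epsilon$. □

**Proof of Theorem 3.** Use Choice I, whatever the value of $a$, and take $\xi=1/6$. Then $r=1$ and $n\ge cM^{1/5}$, so $n^{2-\xi}\ge M^{1/3}$ for large $M$.

Take $K=\lfloor c_2/\epsilon\rfloor$, with $c_2\le1$ small enough that the $\ell_2$ separation is at least $6\sqrt\epsilon$. In the stated range, $1\le K\le n^{2-\xi}$. The nets of Lemma 4 are also $\ell_2$ nets, so the same count gives $H\ge cK\ge c/\epsilon$. □

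**Lower bound in Theorem 4.** Take $\xi=\min\{\eta,1\}/4$ and $K=\lceil C_1\sqrt{Nn/\log M}\rceil$, where $C_1\ge1$ is a large constant. The range of $N$ gives

$$n\le K\le CM^{2\gamma-\eta/2}\le n^{2-\xi}.$$

Draw the true population uniformly from $\mathcal Q$. By the KL bound in Lemma 5, its mutual information with the sample is at most $CNn/K$. For large $C_1$, this is at most $\frac14\log|\mathcal Q|$. By Fano's inequality, every rule for identifying the population errs with probability at least $1/2$.

Apply this to the member of $\mathcal Q$ nearest to an arbitrary estimator $\hat q$. With probability at least $1/2$, the average $\ell_1$ error of $\hat q$ is at least half the separation. Pinsker's and Jensen's inequalities yield

$$\mathcal R^*(N)\ge\frac{cn}K\ge c\sqrt{\frac{M^\gamma\log M}N}.$$

□

## B Limitations

The results are worst-case statements for fixed $d$ and growing $M$. They give no numerical verdict on the datasets studied by Yang, Kuang and Li (2026). The lower bounds use contexts that vary between events and projections of rank up to $d$. The approximation lower bounds also keep the embeddings fixed and the approximating classes bounded. We do not determine the rates for smaller $\epsilon$ or larger $N$, or the logarithmic factors for Frobenius contexts with $a\le1/2$. The estimator in Theorem 4 is not claimed to be computationally efficient.
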